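# A Sharp Sample-Path Observability Inequality for Stochastic Systems with White Noise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the observability of a continuous-time hidden Markov model observed in additive white noise. Kim and Mehta showed that three properties are equivalent: controllability of a dual backward equation, injectivity of the output map of the Zakai equation, and separation of priors by the nonlinear filter. Their theorem is qualitative, and it compares two filters on almost all observation paths. We strengthen it to an inequality along one randomly drawn path. Fix two priors. Let $\varepsilon$ be their distance in the Gramian norm, and let $Q$ be the integrated squared difference of the two filter outputs. For a fixed horizon and a fixed bound on the observation function, $Q\ge\varepsilon^{4+o(1)}$ with probability tending to one as $\varepsilon\to0$, uniformly over state spaces, generators and priors. The exponent $4$ is optimal, although the mean of $Q$ is $\varepsilon^{2+o(1)}$. If the $L^2$ norm of the noise-free output is only assumed to have tails $O(e^{-cr^\beta})$ with $\beta>2$, the optimal exponent is $4(\beta-1)/(\beta-2)$. Table 1 compares these results with the linear theory.

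## 1. Introduction

This paper studies how well a single record of observations separates two priors for a Markov process $X$. The record $Z$ is a function $h$ of the state, integrated in time and perturbed by an independent Wiener process. The model is specified in Sec. 3.

For a deterministic linear system, observability comes with an estimate. The energy of the difference of two outputs equals the Gramian quadratic form of the difference of the initial states. Equivalently, a control that steers the dual system to a target bounds the corresponding functional of the initial state in terms of the output.

For hidden Markov models, van Handel (2009a) defined observability as injectivity of the map from the prior to the law of $Z$. Uniform and functional variants appear in van Handel (2009b) and McDonald and Yüksel (2018). Kim and Mehta (2019, Theorem 1) found its dual description: on a compact state space, the conditions (O1)–(O3) recalled in Sec. 3.2 are equivalent. The journal version (Kim and Mehta, 2024) allows locally compact state spaces and introduces the Gramian. Mehta (2026) develops the theory for finite models in discrete time, with applications to filter stability.

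Condition (O3) says that two different priors produce different filter outputs on some set of paths of positive probability. It gives no bound on that probability or on the size of the difference. In this paper we bound both in terms of the Gramian. The Gramian is an average over paths, and rare paths can dominate it. The problem is to determine how much smaller the difference can be on a typical path.

**Table 1.** Observability inequalities for linear and nonlinear systems. The last column assumes that $h$ is bounded and that the priors are fixed before the path is drawn.

| | Linear-deterministic (Sec. 2) | Nonlinear-stochastic (Sec. 4) |
|---|---|---|
| Gramian distance $\varepsilon$ | $\Vert\mathcal L^\dagger(x-x')\Vert$ | $\Vert\mathcal L^\dagger(\mu-\nu)\Vert$ |
| Output discrepancy $Q$ | $\int_0^T\lvert z_t-z'_t\rvert^2dt$ | $\int_0^T\lvert\pi^\mu_t(h)-\pi^\nu_t(h)\rvert^2dt$ |
| If $\varepsilon>0$ | $Q>0$ | $Q>0$ almost surely |
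| Mean of $Q$ | $\varepsilon^2$ | $\varepsilon^{2+o(1)}$ |
| $Q$ on one record | $\varepsilon^2$ | at least $\varepsilon^{4+o(1)}$ with high probability; $4$ is optimal |

The contributions are the following.

(i) For bounded $h$, we prove a lower tail estimate for $Q$ at the level $\varepsilon^4$ (Theorem 1). The state space is arbitrary, and the constants depend only on $T\sup|h|^2$. The equivalence of (O2) and (O3) is its limiting case.

(ii) For unbounded $h$ satisfying a tail condition of order $\beta>2$, we obtain the exponent $4(\beta-1)/(\beta-2)$. Both exponents are optimal (Theorem 2). A zero–one law for the event $Q=0$ requires only finite mean energy.

(iii) For bounded $h$, we compare the Gramian with the relative entropy of the observation laws and find the best leading constant in the error (Proposition 2).

The law of $Z$ is a Gaussian location mixture in infinite dimension, and the closest quantitative results concern such mixtures. Jia, Polyanskiy and Wu (2023) compare relative entropy with Hellinger distance, and Lee and Ma (2026) make the comparison dimension-free. Jung and Gao (2026) compare Hellinger and total variation distances in fixed dimension. They truncate the Hermite expansion, translate the mixture, and use examples that resemble a monomial. All three devices are also used below. These papers compare averaged distances, whereas Theorem 1 needs a lower bound on most sample paths.

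For polynomials, dimension-free bounds of the latter kind are due to Carbery and Wright (2001) and Nazarov, Sodin and Volberg (2003). We follow them in restricting to one variable, but we work directly with entire functions. Our proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986) at complex angles.

Sec. 2 recalls the linear case, and Sec. 3 introduces the model. The results are stated in Sec. 4 and specialized to finite chains in Sec. 5. Sec. 6 concludes. The proofs are in the Appendix.

## 2. Background: The observability inequality in linear systems

Consider $\dot x_t=Ax_t$ and $z_t=Hx_t$ on $[0,T]$.

**Operators.** The input map of the dual system and its adjoint are
$$\mathcal Lu=\int_0^Te^{A^\top t}H^\top u_t\,dt,\qquad(\mathcal L^\dagger x)(t)=He^{At}x .$$
The Gramian is $\mathsf W=\mathcal L\mathcal L^\dagger$.

**The inequality.** For initial states $x,x'$ with outputs $z,z'$,
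$$Q:=\int_0^T|z_t-z_t'|^2dt=\|\mathcal L^\dagger(x-x')\|^2 .\tag{1}$$
This identity has three uses.

(i) One record decides whether $x-x'$ is unobservable.

(ii) A control with $\mathcal Lu=y$ gives $|y^\top(x-x')|\le\|u\|\,Q^{1/2}$.

(iii) The Gramian gives $Q\ge\lambda_{\min}(\mathsf W)|x-x'|^2$.

In the nonlinear model, the left side of (1) is random and the right side is not. Our aim is to find the inequality that replaces (1) and to recover its three uses.

## 3. Problem Formulation

### 3.1 Model & notation

The state $X$ is a jointly measurable Markov process on a measurable space $\mathbb S$. The observation is
$$Z_t=\int_0^th(X_s)\,ds+W_t,\qquad0\le t\le T,$$
where $h:\mathbb S\to\mathbb R^m$ is measurable and $W$ is a standard Wiener process independent of $X$. The *compact setting* is the special case in which $\mathbb S$ is a compact metric space, $X$ is Feller and $h$ is continuous.

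**Notation.** The filtration of $Z$ is $(\mathcal Z_t)$. We write $\mathsf P^\mu$ for the law of $(X,Z)$ when $X_0\sim\mu$, and $\pi_t^\mu(f)=\mathsf E^\mu(f(X_t)|\mathcal Z_t)$ for the filter. Under $\tilde{\mathsf P}$, the process $Z$ is a standard Wiener process, and $\|\cdot\|_r$ is the norm of $L^r(\tilde{\mathsf P})$.

Let $\mathcal H=L^2([0,T];\mathbb R^m)$, with norm $|\cdot|$. For $\theta\in\mathcal H$, put $Z(\theta)=\int_0^T\theta_t^\top dZ_t$. The noise-free output is $\Theta=(h(X_t))_{t\le T}$.

**Assumptions.** Each result uses one of the following conditions on the model and on a pair of priors $\mu,\nu$.

- $(\mathrm A_0)$: $\mathsf E|\Theta|^2<\infty$ under both priors.
- $(\mathrm A_\beta)$, for $2<\beta<\infty$: $\mathsf E\exp(|\Theta|^\beta/K)\le K$ under both priors.
- $(\mathrm A_\infty)$: $\sqrt T\sup|h|\le M$.

Each condition implies those above it. In the compact setting, $(\mathrm A_\infty)$ always holds.

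### 3.2 Preliminaries

**Change of measure.** We use the following standard facts, valid under $(\mathrm A_0)$ (Liptser and Shiryaev, 2001, Ch. 7). The law of $Z$ under $\mathsf P^\mu$ is equivalent to $\tilde{\mathsf P}$. Its density process is denoted by $\sigma_t^\mu(1)$, and $\sigma_t^\mu(h)=\sigma_t^\mu(1)\pi_t^\mu(h)$ is the output of the Zakai equation. One has
$$\sigma_t^\mu(1)=\exp\Big(\int_0^t\pi_s^\mu(h)^\top dZ_s-\frac12\int_0^t|\pi_s^\mu(h)|^2ds\Big)=1+\int_0^t\sigma_s^\mu(h)^\top dZ_s .\tag{2}$$
If $\rho^\mu$ is the law of $\Theta$, then also
$$\sigma_T^\mu(1)=\int_{\mathcal H}e^{Z(\theta)-|\theta|^2/2}\rho^\mu(d\theta).\tag{3}$$
Finally, the innovation $I_t=Z_t-\int_0^t\pi_s^\mu(h)\,ds$ is a $\mathsf P^\mu$-Wiener process.

**Duality.** Consider the compact setting. Let $\mathcal U$ be the Hilbert space of $\mathcal Z$-adapted controls with $\|U\|^2=\tilde{\mathsf E}\int_0^T|U_t|^2dt$. Define
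$$\mathcal L(U,c)(x)=c+\tilde{\mathsf E}\int_0^TU_t^\top\sigma_t^{\delta_x}(h)\,dt,\qquad U\in\mathcal U,\ c\in\mathbb R .\tag{4}$$
By Kim and Mehta (2019, Proposition 1), this is the initial value of their dual backward stochastic differential equation whenever that equation is well posed. We take (4) as the definition, so well-posedness need not be assumed.

The operator $\mathcal L$ is bounded from $\mathcal U\times\mathbb R$ to $C(\mathbb S)$ (Appendix B.1). Its adjoint is $\mathcal L^\dagger\mu=(\sigma^\mu(h),\mu(1))$, extended linearly to signed measures. Kim and Mehta (2019) proved the equivalence of the following conditions.

- (O1) The range of $\mathcal L$ is dense in $C(\mathbb S)$.
- (O2) The null space of $\mathcal L^\dagger$ is $\{0\}$.
- (O3) If $\pi_t^\mu(h)=\pi_t^\nu(h)$ for a.e. $t$, $\mathsf P^\mu$-almost surely, then $\mu=\nu$.

These are also equivalent to *P-observability*, which means that the law of $Z$ determines the prior.

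## 4. Main result: Observability along a sample path

### 4.1 Two measures of discrepancy

For priors $\mu,\nu$, define
$$\varepsilon^2=\tilde{\mathsf E}\int_0^T|\sigma_t^\mu(h)-\sigma_t^\nu(h)|^2dt,\qquad Q=\int_0^T|\pi_t^\mu(h)-\pi_t^\nu(h)|^2dt .$$
The number $\varepsilon=\varepsilon(\mu,\nu)$ is finite under $(\mathrm A_\beta)$, $2<\beta\le\infty$. In the compact setting it equals $\|\mathcal L^\dagger(\mu-\nu)\|$, and so quantifies (O2). The random variable $Q$ is computed from one observation path and quantifies (O3). For $\varepsilon>0$, put
$$\ell=\max\{\log(1/\varepsilon),3\},\qquad N=\ell/\log\ell .$$
Note that $e^{N}=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

### 4.2 Controllability

In the compact setting, the trade-off between accuracy and control effort for a target $f\in C(\mathbb S)$ is
$$\omega_f(t)=\inf_{U,c}\big\{2\|f-\mathcal L(U,c)\|_\infty+t\|U\|\big\},\qquad t\ge0 .$$
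Condition (O1) holds exactly when $\omega_f(t)\to0$ as $t\to0$ for every $f$. Standard convex duality gives the following quantitative form of (O1) $\Leftrightarrow$ (O2). It is proved in Appendix B.1.

**Proposition 1.** *In the compact setting,*
$$\omega_f(t)=\sup\{|\mu(f)-\nu(f)|:\varepsilon(\mu,\nu)\le t\}.$$

### 4.3 Observability

Define
$$\alpha_\infty=4,\qquad\alpha_\beta=\frac{4(\beta-1)}{\beta-2}\quad(2<\beta<\infty).$$
The main theorem is proved in Appendix B.2, using the small-ball estimate of Appendix A.

**Theorem 1 (Sample-path observability).** *Fix two priors $\mu,\nu$.*

*(i) Under $(\mathrm A_0)$, $\mathsf P^\mu(Q=0)$ equals $1$ if the two priors give the same law of $Z$, and equals $0$ otherwise.*

*(ii) Assume $(\mathrm A_\infty)$ and $\varepsilon>0$. There are $c,C>0$, depending only on $M$, such that for all $\lambda\ge0$,*
$$\mathsf P^\mu\big(Q\le\varepsilon^4e^{-\lambda N}\big)\le C\exp\big(-c\min\{\lambda,\sqrt{\lambda\ell}\}\big).\tag{5}$$

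*(iii) Assume $(\mathrm A_\beta)$ with $2<\beta\le\infty$. For every $\alpha>\alpha_\beta$ and $\delta>0$ there is $c>0$, depending only on $\alpha,\beta,\delta$ and $K$ (or $M$), such that*
$$\mathsf P^\mu\big(Q\ge c\,\varepsilon^\alpha\big)\ge1-\delta .\tag{6}$$

The constants do not otherwise depend on the state space, the generator or the priors. No absolute continuity between $\mu$ and $\nu$ is required. Together with Proposition 1, the theorem gives the first two uses listed in Sec. 2.

**Corollary 1.** *In the compact setting, (O1), (O2) and (O3) are equivalent to the following condition.*

- *(O4) If, with positive $\mathsf P^\mu$-probability, $\pi_t^\mu(h)=\pi_t^\nu(h)$ for a.e. $t$, then $\mu=\nu$.*

*Whether or not these conditions hold, for $\alpha>4$ and $\delta>0$ there is $C=C(\alpha,\delta,M)$ such that, for each pair $\mu,\nu$,*
$$\mathsf P^\mu\Big(|\mu(f)-\nu(f)|\le\omega_f\big(CQ^{1/\alpha}\big)\ \text{ for all }f\in C(\mathbb S)\Big)\ge1-\delta .$$

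### 4.4 Optimality of the exponents

The linear identity (1) suggests the exponent $2$. The next theorem, proved in Appendix B.3, shows that the larger exponents in Theorem 1 are necessary.

**Theorem 2.** *Let $2<\beta\le\infty$. There are a P-observable model with $m=T=1$ and priors $\mu_k\ne\nu_k$, satisfying $(\mathrm A_\beta)$ with a constant independent of $k$, such that $\varepsilon_k\to0$ and*
$$\mathsf P^{\mu_k}\big(Q_k\ge c\,\varepsilon_k^\alpha\big)\to0\qquad\text{for all }\alpha<\alpha_\beta,\ c>0 .$$
*For $\beta=\infty$, the model belongs to the compact setting, and there is $c_0>0$ such that*
$$\liminf_{k\to\infty}\mathsf P^{\mu_k}\big(Q_k\le\varepsilon_k^4e^{-\lambda N_k}\big)\ge c_0e^{-\lambda/2}\qquad\text{for all }\lambda\ge0 .\tag{7}$$

Thus, in (5), the exponent $4$ cannot be lowered and $N$ cannot be replaced by $o(N)$.

**Remark 1.** The exceptional set in Theorem 1 must depend on the priors. In the compact model of Theorem 2, almost every path admits two distinct priors, chosen after seeing the path, for which $Q=0$ on that path. This is also shown in Appendix B.3.

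### 4.5 Relationship to P-observability

Let $\mathsf D$ be the relative entropy of $\mathsf P^\mu|_{\mathcal Z_T}$ with respect to $\mathsf P^\nu|_{\mathcal Z_T}$. For bounded $h$, one has $\mathsf E^\mu Q=2\mathsf D$ (Clark, Ocone and Coumarbatch, 1999); this also follows from (B.1) below. The next proposition, proved in Appendix B.4, shows that the mean of $Q$ does have the linear exponent.

**Proposition 2.** *Under $(\mathrm A_\infty)$ with $M>0$ fixed, as $\varepsilon\to0$,*
$$\big|\log(\mathsf D/\varepsilon^2)\big|\le\big(2\sqrt2\,M+o(1)\big)\sqrt N,$$
*uniformly over models and priors. The constant $2\sqrt2\,M$ is optimal for each sign of the logarithm.*

For bounded $h$, therefore, a typical path satisfies $Q\ge\mathsf D^{2+o(1)}$ as $\varepsilon\to0$. By Theorem 2, the power $2$ is optimal.

## 5. Finite state-space case

Let $\mathbb S=\{1,\dots,d\}$, let $A$ be the rate matrix, and let $H$ be the $d\times m$ matrix with rows $h(i)^\top$. By (2) and (3), the Gramian $\mathsf W_T=\mathcal L\mathcal L^\dagger$ has entries
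$$\mathsf W_T(i,j)=\tilde{\mathsf E}\big[\sigma_T^{\delta_i}(1)\sigma_T^{\delta_j}(1)\big]=\mathsf E\exp\int_0^Th(X_t)^\top h(X_t')\,dt,$$
where $X,X'$ are independent copies of the chain started at $i,j$. The Feynman–Kac formula gives
$$\dot{\mathsf W}_t=A\mathsf W_t+\mathsf W_tA^\top+(HH^\top)\cdot\mathsf W_t,\qquad\mathsf W_0=\mathsf 1\mathsf 1^\top,$$
where $\cdot$ is the entrywise product.

Since $\varepsilon^2=(\mu-\nu)^\top\mathsf W_T(\mu-\nu)$, Theorem 1 supplies the third use listed in Sec. 2. For $r>2$ and each pair of priors,
$$Q\ge c\,\big(\lambda_{\min}(\mathsf W_T)\,|\mu-\nu|^2\big)^r\quad\text{with probability at least }1-\delta .$$
The constant depends only on $r$, $\delta$ and $T\max_i|h(i)|^2$. In particular, it is independent of the number of states and of the jump rates.

## 6. Conclusion and Future Directions

The Gramian of the dual system controls the difference of two filter outputs on a typical observation path. For bounded observation functions, the optimal exponent is twice the linear one. It grows without bound as the tail order $\beta$ decreases to $2$.

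Two questions are left open. One is whether the tail in (5) remains exponential for $\lambda\gg\ell$. The other is to characterize the models for which a single exceptional set serves all priors. By Remark 1, observability alone is not sufficient.

## Appendix A. A small-ball estimate for signed Gaussian mixtures

For a finite signed measure $\rho$ on $\mathcal H$, write
$$F_\rho=\int e^{Z(\theta)-|\theta|^2/2}\rho(d\theta).$$
The $k$th Wiener chaos component of the integrand has norm $|\theta|^k/\sqrt{k!}$. Hence, if $\rho$ is carried by $\{|\theta|\le M\}$ and has total variation at most $2$, the chaos components of $F_\rho$ satisfy
$$\|F^{(k)}\|_2\le2M^k/\sqrt{k!}.\tag{A.1}$$

In this appendix, $c,C$ denote absolute constants that may change from line to line.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Let $M\ge1$, and let $\rho$ be carried by $\{|\theta|\le M\}$ with total variation at most $2$. Suppose that $\|F_\rho\|_2=e^{-\ell}$ with $C_0M^2\le\ell<\infty$. Put*
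$$n=\frac{\ell}{\log(\ell/M^2)},\qquad b=\log\frac n{M^2},\qquad\kappa=1+\frac{\log n}b .$$
*Then, for all $\lambda\ge0$,*
$$\tilde{\mathsf P}\big(\log|F_\rho|\le-\kappa(\ell+\lambda n)\big)\le C\exp\big(-c\min\{\lambda,\sqrt{\lambda\ell}\}\big).$$

We use two classical facts about the standard Gaussian measure $\gamma$ on $\mathbb R^d$.

- A polynomial $P$ of degree at most $k$ satisfies $\|P\|_4\le3^{k/2}\|P\|_2$ (Janson, 1997, Ch. 5).
- A $1$-Lipschitz function $D$ has variance at most $1$ and satisfies $\gamma(D\le\mathsf ED-t)\le e^{-t^2/2}$ for $t\ge0$ (Ledoux, 2001).

We also need two elementary consequences of the Poisson–Jensen formula. Angles are given the uniform probability measure.

### A.1 Two lemmas in one complex variable

**Lemma 1.** *Let $f$ be entire, with $\log|f|\le\Lambda$ on $\{|\zeta|\le R\}$. Let $a\ge0$ and $s>0$ satisfy $a+s<R$ and $f(a)\ne0$. Then the mean $J(s)$ of $\log|f|$ on $\{|\zeta|=s\}$ satisfies*
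$$\Lambda-J(s)\le\frac{\log(R/s)}{\log(R/(a+s))}\,\big(\Lambda-\log|f(a)|\big).$$

*Proof.* Normalize so that $R=1$ and $\Lambda=0$. Let $e^{-t_j}$ be the moduli of the zeros in the open unit disc, and let $t_*=\log(1/s)$. Jensen's formula gives
$$-J(s)=-J(1)+\sum_j\min\{t_j,t_*\}.$$
Define
$$\psi(t)=\log\frac{1+ae^{-t}}{a+e^{-t}},\qquad\text{so that}\qquad\psi'(t)=\frac{1-a^2}{1+a^2+2a\cosh t}.$$
The Poisson kernel at $a$ is at least $(1-a)/(1+a)=\psi'(0)$. The Green function at $a$ with a pole of modulus $e^{-t}$ is at least $\psi(t)$. Hence the Poisson–Jensen formula gives
$$-\log|f(a)|\ge-\psi'(0)J(1)+\sum_j\psi(t_j).$$

On $[0,\infty)$, the function $\psi$ is increasing and concave, with $\psi(0)=0$. So $\psi'(0)\ge\psi(t_*)/t_*$ and $\psi(t)\ge\min\{t,t_*\}\psi(t_*)/t_*$. It follows that $-\log|f(a)|\ge-J(s)\psi(t_*)/t_*$. Finally, $\psi(t_*)\ge\log(1/(a+s))$. ∎

**Lemma 2.** *Let $g\not\equiv0$ be entire and $2\pi$-periodic, with $\log|g|\le\Lambda$ on $\{|\operatorname{Im}\zeta|\le\tau\}$, where $\tau\ge10$. For real $\varphi$, put $v(\varphi)=\Lambda-\log|g(\varphi)|$, and suppose that its mean $\bar v$ is positive. Then $v\ge\bar v/2$ everywhere, and*
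$$\operatorname{meas}\{\varphi:|v(\varphi)-\bar v|>t\}\le4\exp\big(-\tau t/(8\bar v)\big).$$

*Proof.* Let $\varphi_j+is_j$ be the zeros in one period of the open strip, and put $a_j=\tau-|s_j|$. On the cylinder obtained from the strip, the Poisson–Jensen formula reads
$$v=P*v_\partial+\sum_jG_{a_j}(\cdot-\varphi_j).$$
Here $v_\partial(\varphi)\ge0$ is the average of the two numbers $\Lambda-\log|g(\varphi\pm i\tau)|$, and
$$P(\varphi)=1+2\sum_{k\ge1}\frac{\cos k\varphi}{\cosh k\tau},\qquad G_a(\varphi)=\frac a2+\sum_{k\ge1}\frac{\sinh ka}{k\cosh k\tau}\cos k\varphi .$$
To obtain these kernels, note that the $k$th Fourier coefficient $y(s)$ of $\Lambda-\log|g(\cdot+is)|$ solves $-y''+k^2y=\sum_je^{-ik\varphi_j}\delta_{s_j}$ on $(-\tau,\tau)$, and evaluate the solution at $s=0$.

We claim that each of these kernels $\Gamma$, with mean $\bar\Gamma$, satisfies
$$-1\le\frac\tau4\Big(\frac{\Gamma(\varphi)}{\bar\Gamma}-1\Big)\le1+\log\frac1{|\sin\varphi|}.\tag{A.2}$$

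- For $P$, this follows from $|P-1|\le8e^{-\tau}$.
- For $G_a$ with $a\le\tau/2$, the inequality $\sinh ka\le kae^{ka}$ gives $|G_a-a/2|\le4ae^{-\tau/2}$, which suffices.
- For $G_a$ with $a>\tau/2$, we have $|\sinh ka/\cosh k\tau-e^{k(a-\tau)}|\le2e^{-k\tau}$. Thus $G_a-a/2$ differs from $-\log|1-e^{a-\tau+i\varphi}|$ by at most $4e^{-\tau}$. Now use $|\sin\varphi|\le|1-e^{a-\tau+i\varphi}|\le2$ and $a/2\ge\tau/4$.

By (A.2), $\Gamma/\bar\Gamma\ge1/2$. Also, the mean of $\exp(\tau|\Gamma/\bar\Gamma-1|/8)$ is at most $\sqrt e$ times the mean of $|\sin\varphi|^{-1/2}$, hence at most $2\sqrt e<4$.

The function $v/\bar v$ is a probability mixture of translates of the kernels $\Gamma/\bar\Gamma$. It inherits both bounds, the second by convexity. Markov's inequality completes the proof. ∎

### A.2 Proof of Proposition 3

Write $F=F_\rho$ and $\varepsilon=e^{-\ell}$. By taking $C_0$ large, we may assume that $b$ exceeds any given absolute constant and that
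$$0.9\,\ell\le bn\le\ell,\qquad n\ge e^b,\qquad\kappa\ge2 .$$

It suffices to treat measures carried by a finite-dimensional subspace. Indeed, projecting $\rho$ onto the first $d$ vectors $e_1,\dots,e_d$ of an orthonormal basis replaces $F$ by its conditional expectation given $Z(e_1),\dots,Z(e_d)$. These converge to $F$ in $L^2$, with norms increasing to $\varepsilon$. The parameters and the asserted bound are continuous in $\ell$ and $\lambda$, so the estimate passes to the limit.

We therefore regard
$$F(z)=\int e^{\theta^\top z-|\theta|^2/2}\rho(d\theta)$$
as an entire function on $\mathbb C^d$. Below, $x,x',y$ are independent with law $\gamma$.

**Step 1: a typical point is near a point where $F$ is large.** Split the chaos expansion at degree $3n$. By (A.1) and $k!\ge(k/e)^k$,
$$\|F\|_4\le3^{3n/2}\varepsilon+2\sum_{k>3n}\Big(\frac{3eM^2}k\Big)^{k/2}\le3^{3n/2}\varepsilon+4e^{-3n(b-1)/2}\le2\cdot3^{3n/2}\varepsilon .$$
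Let $B=\{x\in\mathbb R^d:|F(x)|\ge\varepsilon/2\}$. The Cauchy–Schwarz inequality gives $\frac34\varepsilon^2\le\|F\|_4^2\,\gamma(B)^{1/2}$, so $\gamma(B)\ge e^{-Cn}$.

The function $D(x)=\operatorname{dist}(x,B)$ is $1$-Lipschitz and vanishes on $B$. Gaussian concentration gives $(\mathsf ED)^2\le2\log(1/\gamma(B))$, and hence
$$\|D\|_2\le C\sqrt n .\tag{A.3}$$

**Step 2: a logarithmic mean at complex points.** Put
$$r(x)=1+\int e^{\theta^\top x-|\theta|^2/2}|\rho|(d\theta).$$
Since $r\ge1$ and $\mathsf Er\le3$, we have $\|\log r\|_2\le C$.

Fix $x$, and choose a real unit vector $w$ with $x+D(x)w\in B$. The function $f(\zeta)=F(x+\zeta w)$ satisfies $|f(\zeta)|\le r(x)e^{M|\zeta|}$ and $|f(D(x))|\ge\varepsilon/2$. For $s>0$, apply Lemma 1 with
$$a=D,\qquad R=e^{b/2}(D+s),\qquad\Lambda=\log r+\sqrt n\,(D+s).$$
This gives
$$-J(s)\le\ell+1+\frac2b\log\Big(1+\frac Ds\Big)(\Lambda+\ell+1).\tag{A.4}$$

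Let $z=x'+iy$, and write $z=\zeta w+z^\perp$ with $\zeta=w^\top z$. The two components are independent, and the law of each is invariant under multiplication by $e^{i\varphi}$. The sub-mean inequality in the direction $z^\perp$ gives
$$\mathsf E_z\log|F(x+z)|\ge\mathsf E_\zeta\log|f(\zeta)|=\mathsf E_\zeta J(|\zeta|).$$
All positive parts here are integrable. The law of $s=|\zeta|$ does not depend on $x$, and both $\mathsf Es^2$ and $\mathsf Es^{-1}$ are finite. The right side of (A.4) does not involve $w$, so we may average it over independent $x$ and $s$.

By (A.3), $\|\Lambda\|_2\le Cn$. Moreover,
$$\log(1+D/s)\le\tfrac12\log n+Y,\qquad Y=\log\big(1+D/(s\sqrt n)\big).$$
Since $Y\ge0$ and $\mathsf Ee^Y\le C$, we have $\|Y\|_2\le C$. Using $\ell/b\le Cn$, we conclude that
$$-\mathsf E\log|F(x+z)|\le\ell+1+\frac{\log n+C}b(\ell+Cn)\le\kappa(\ell+Cn).\tag{A.5}$$

**Step 3: return to real points.** Put $x_\varphi=x\cos\varphi+y\sin\varphi$. For each real $\varphi$, the pair $(x_\varphi,x_{\varphi+\pi/2})$ has the same law as $(x,y)$. The function $g(\zeta)=F(x\cos\zeta+y\sin\zeta)$ is entire and $2\pi$-periodic, and
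$$g(\varphi+is)=F\big(x_\varphi\cosh s+i\,x_{\varphi+\pi/2}\sinh s\big).$$

Let $\tau=b/2$ and $g^*=\sup_{|\operatorname{Im}\zeta|\le\tau}|g(\zeta)|$. Since $M^2e^{2\tau}=n$,
$$\mathsf Eg^*\le\int\mathsf E\exp\big(e^\tau(|\theta^\top x|+|\theta^\top y|)\big)\,|\rho|(d\theta)\le8e^n .\tag{A.6}$$
By Jensen's formula on an annulus, the mean over $\varphi$ of $\log|g(\varphi+is)|$ is convex in $s$. Its expectation
$$\Phi(s)=\mathsf E\log|F(x\cosh s+iy\sinh s)|$$
is therefore convex as well.

Let $s_1<1$ solve $\sinh s_1=1$. The argument of $F$ at $s=s_1$ is $\sqrt2x+iy$, which has the law of $x+z$. So (A.5), (A.6) and convexity give
$$-\kappa(\ell+Cn)\le\Phi(s_1)\le\Big(1-\frac{s_1}\tau\Big)\Phi(0)+\frac{s_1}\tau(n+\log8).$$
Since $\ell/\tau\le Cn$, it follows that $u=\log|F|$ is $\gamma$-integrable and
$$\mathsf Eu\ge-\kappa(\ell+Cn).\tag{A.7}$$

**Step 4: concentration.** Let $E_0=\{u\ge-2\kappa\ell\}$. Since $u\le|F|$, we have $\mathsf Eu\le1-2\kappa\ell(1-\gamma(E_0))$. For $C_0$ large, (A.7) then gives $\gamma(E_0)\ge1/3$. We claim that
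$$\mathsf P\big(y\in E_0,\ |u(x)-u(y)|>\lambda\kappa n\big)\le\Psi(\lambda):=Ce^{-c\min\{\lambda,\sqrt{\lambda\ell}\}}.\tag{A.8}$$

By rotation invariance, the left side is the expected measure of the set
$$\big\{\varphi:\ x_{\varphi+\pi/2}\in E_0,\ |u(x_\varphi)-u(x_{\varphi+\pi/2})|>\lambda\kappa n\big\}.$$
Let $k\ge1$ be real. By (A.6), $\mathsf P(g^*>e^{k\ell})\le8e^{-k\ell/2}$.

Suppose that $g^*\le e^{k\ell}$ and that the set is nonempty. Apply Lemma 2 with $\Lambda=k\ell$. The curve $\varphi\mapsto x_\varphi$ meets $E_0$, so the first conclusion of the lemma gives $\bar v\le2(k+2\kappa)\ell\le6k\kappa\ell$. The second conclusion, with $t=\lambda\kappa n/2$, bounds the measure of the set by
$$8\exp\Big(-\frac{\lambda bn}{192k\ell}\Big)\le8e^{-c\lambda/k}.$$
Choosing $k=\max\{1,\sqrt{\lambda/\ell}\}$ proves (A.8).

Integrate (A.8) over $\lambda$, and apply Jensen's inequality in $x$. The result is
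$$\int_{E_0}|u-\mathsf Eu|\,d\gamma\le C\kappa n .$$
By Markov's inequality and (A.7), there are an absolute constant $C_1$ and a set $E_1\subset E_0$ with $\gamma(E_1)\ge1/6$ on which $u\ge-\kappa(\ell+C_1n)$. For $\lambda>2C_1$, independence and (A.8) now give
$$\tfrac16\,\gamma\big(u\le-\kappa(\ell+\lambda n)\big)\le\mathsf P\big(y\in E_1,\ u(x)\le-\kappa(\ell+\lambda n)\big)\le\Psi(\lambda/2).$$
Smaller values of $\lambda$ are covered by enlarging $C$. ∎

## Appendix B. Proofs of the main results

Throughout, write
$$p=\sigma_T^\mu(1),\qquad q=\sigma_T^\nu(1),\qquad F=p-q,\qquad\Delta_t=\pi_t^\mu(h)-\pi_t^\nu(h).$$
By (3), $F=F_\rho$ with $\rho=\rho^\mu-\rho^\nu$. By (2),
$$\log(p/q)=\int_0^T\Delta_t^\top dI_t+\tfrac12Q .\tag{B.1}$$
Under $(\mathrm A_\beta)$, the norm $\|p\|_2\le\mathsf E^\mu e^{|\Theta|^2/2}$ is bounded in terms of the constants in the assumption, and likewise for $q$. The Itô isometry then gives $\varepsilon=\|F\|_2$. In particular, $\varepsilon$ is bounded.

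### B.1 Proof of Proposition 1

The chaos kernels of $\sigma_T^{\delta_x}(1)$ on $t_1<\dots<t_k$ are $\mathsf E^{\delta_x}[h(X_{t_1})\otimes\dots\otimes h(X_{t_k})]$. They are bounded by $\sup|h|^k$, and they are continuous in $x$ by the Feller property. By dominated convergence, $x\mapsto\sigma_T^{\delta_x}(1)$ is continuous into $L^2$. By (2), $x\mapsto\sigma^{\delta_x}(h)$ is continuous into $\mathcal U$. Thus $\mathcal L$ is bounded into $C(\mathbb S)$. The formula for its adjoint follows from the linearity of (3) in $\mu$.

Now consider the expression
$$(\mu-\nu)\big(f-\mathcal L(U,0)\big)+t\|U\| .$$
It is affine and continuous in $(\mu,\nu)$, which ranges over a weakly compact convex set. It is convex and continuous in $U$. By the minimax theorem of Sion (1958), the supremum over $(\mu,\nu)$ and the infimum over $U$ commute.

The supremum over $(\mu,\nu)$ is $2\inf_c\|f-\mathcal L(U,c)\|_\infty+t\|U\|$. The infimum over $U$ is $\mu(f)-\nu(f)$ if $\varepsilon(\mu,\nu)\le t$, and $-\infty$ otherwise. Symmetry in $\mu,\nu$ gives the absolute value. ∎

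### B.2 Proof of Theorem 1 and Corollary 1

**Part (i).** We use the classical zero–one argument for analytic Wiener functionals. Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and put $\xi_j=Z(e_j)$. Fix $d$, and split $\xi=(\xi',\xi'')$ and $\theta=(\theta',\theta'')$ after $d$ coordinates.

By Fubini's theorem, $e^{Z(\theta'')-|\theta''|^2/2}\rho(d\theta)$ is a finite signed measure for almost every $\xi''$. For such $\xi''$, the function $\xi'\mapsto e^{-|\xi'|^2/2}F$ is the convolution of a Gaussian with a finite signed measure. It is therefore real analytic, and its zero set is either null or all of $\mathbb R^d$.

Thus, for every $d$, the event $\{F=0\}$ agrees almost surely with an event determined by $\xi''$. Kolmogorov's zero–one law gives $\tilde{\mathsf P}(F=0)\in\{0,1\}$.

On $\{Q=0\}$, the stochastic integral in (B.1) vanishes almost surely, and hence so does $F$. Therefore $\mathsf P^\mu(Q=0)>0$ forces $p=q$ almost surely. Conversely, if $p=q$ almost surely, the two density processes agree. The quadratic variation of the difference of their logarithms is $Q$, so $Q=0$.

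**From likelihoods to filter outputs.** For $0<a\le1$ and $R\ge1$, we claim that
$$\mathsf P^\mu(Q\le a^2)\le\frac CR+C\,\tilde{\mathsf P}\big(|F|\le2R^2a\big)^{1/2},\tag{B.2}$$
where $C$ depends only on a bound for $\|p\|_2$ and $\|q\|_2$.

Stop the integral in (B.1) when its quadratic variation first exceeds $a^2$. Chebyshev's inequality gives
$$\mathsf P^\mu\Big(Q\le a^2,\ \Big|\int_0^T\Delta_t^\top dI_t\Big|>Ra\Big)\le R^{-2}.$$
Also, $\mathsf P^\mu(p+q>R)\le\tilde{\mathsf E}[p(p+q)]/R$. Outside these two events, $Q\le a^2$ implies
$$|F|\le(p+q)\,|\log(p/q)|\le2R^2a .$$
Finally, $\mathsf P^\mu(E)\le\|p\|_2\,\tilde{\mathsf P}(E)^{1/2}$ for every $E\in\mathcal Z_T$. This proves (B.2).

**Part (ii).** Constants now depend on $M$, and we may assume $M\ge1$. For $\varepsilon\le\varepsilon_0(M)$, Proposition 3 applies with $n\asymp N$ and $\kappa=2+2\log M/b$. Hence $\kappa\le C$ and $\kappa\ell\le2\ell+CN$. It follows that
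$$\tilde{\mathsf P}\big(|F|\le\varepsilon^2e^{-\lambda N}\big)\le Ce^{-c\min\{\lambda,\sqrt{\lambda\ell}\}},\qquad\lambda\ge0 .\tag{B.3}$$
For $\varepsilon>\varepsilon_0$, apply this estimate to $(\varepsilon_0/\varepsilon)F$. In this range $\varepsilon$, $\ell$ and $N$ lie between positive constants, so (B.3) again holds after changing $c$ and $C$.

Now take $a=\varepsilon^2e^{-\lambda N/2}$ and $R=e^{\lambda N/8}$ in (B.2). Once $\lambda$ exceeds a constant, we have $a\le1$ and $2R^2a\le\varepsilon^2e^{-\lambda N/8}$. Since $N\ge1$, (B.3) gives (5) for such $\lambda$. The remaining values are covered by enlarging $C$.

**Part (iii).** The case $\varepsilon=0$ is trivial. The case $\beta=\infty$ follows from large finite $\beta$, because $\alpha_\beta\downarrow4$. So let $\beta<\infty$, and put $\alpha'=\alpha/2$.

Consider all signed measures $\rho$ of total variation at most $2$ that satisfy $\int e^{|\theta|^\beta/K}|\rho|(d\theta)\le2K$. We first show that, uniformly over this class,
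$$\tilde{\mathsf P}\big(|F_\rho|\le\varepsilon^{\alpha'}\big)\to0\quad\text{as }\varepsilon=\|F_\rho\|_2\downarrow0 .\tag{B.4}$$
Set $M=(2K(\alpha'+2)\ell)^{1/\beta}$. Split $F_\rho=F'+F''$ according to whether $|\theta|\le M$ or $|\theta|>M$. For small $\varepsilon$, the inequality $|\theta|>M$ implies $|\theta|^2\le|\theta|^\beta/K$. Therefore
$$\|F''\|_2\le\int_{|\theta|>M}e^{|\theta|^2/2}|\rho|(d\theta)\le2Ke^{-M^\beta/(2K)}=2K\varepsilon^{\alpha'+2}.$$
Thus $\|F'\|_2/\varepsilon\to1$ and $\tilde{\mathsf P}(|F''|>\varepsilon^{\alpha'})\to0$.

Since $\ell/M^2\to\infty$, Proposition 3 applies to $F'$. Its parameters satisfy
$$n\asymp\frac\ell{\log\ell},\qquad b\sim\Big(1-\frac2\beta\Big)\log\ell,\qquad\kappa\to\frac{2(\beta-1)}{\beta-2}<\alpha' .$$
Take $\lambda=\sqrt{\log\ell}$, so that $\lambda\to\infty$ and $\lambda n=o(\ell)$. The proposition gives $\tilde{\mathsf P}(|F'|\le2\varepsilon^{\alpha'})\to0$, which proves (B.4).

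Return to $F=p-q$, now with arbitrary $\varepsilon>0$. For $0<t\le1$,
$$\{|F|\le(t\varepsilon)^{\alpha'}\}\subset\{|tF|\le\|tF\|_2^{\alpha'}\}.$$
Since $\varepsilon$ is bounded, (B.4) shows that the probability of these events tends to zero uniformly as $t\to0$. In (B.2), put $a=(t\varepsilon)^{\alpha'}/(2R^2)$. First choose $R$ large, and then $t$ small. This proves (6) with $c=t^\alpha/(4R^4)$.

**Corollary 1.** Conditions (O1) and (O2) are equivalent by the Hahn–Banach theorem. By the Jordan decomposition, (O2) says that $\varepsilon(\mu,\nu)=0$ implies $\mu=\nu$. Since $\varepsilon=\|p-q\|_2$, part (i) shows that the three statements
$$\varepsilon=0,\qquad\mathsf P^\mu(Q=0)=1,\qquad\mathsf P^\mu(Q=0)>0$$
are equivalent. This gives the equivalence with (O3) and (O4). The last assertion follows from (6), Proposition 1 and the monotonicity of $\omega_f$. ∎

### B.3 Proof of Theorem 2 and Remark 1

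**Step 1: the model.** On the circle $\mathbb R/\mathbb Z$, define the continuous orthonormal functions
$$e_1(s)=2\sin(4\pi s)\,1_{[0,1/2]}(s),\qquad e_2(s)=2\sin(2\pi s)\,1_{[1/2,1]}(s).$$
Let $\mathbb S=\mathbb S_0\times\{1,2\}\times\mathbb R/\mathbb Z$, where $\mathbb S_0=[-1,1]$ if $\beta=\infty$ and $\mathbb S_0=\mathbb R$ otherwise. Set
$$X_t=(a,j,s+t)\ \text{ when }X_0=(a,j,s),\qquad h(a,j,s)=ae_1(s)+je_2(s).$$

As a function on the circle, $\Theta$ has exactly one zero-free open arc of length $1/2$. This arc determines $s$, and $\Theta$ then determines $a$ and $j$. The law of $Z$ determines the law of $\Theta$, because
$$\mathsf Ee^{iZ(\theta)}=e^{-|\theta|^2/2}\,\mathsf Ee^{i\langle\theta,\Theta\rangle}.$$
So the model is P-observable.

**Step 2: a family of priors.** Let $\chi$ be a finitely supported signed measure on $\mathbb S_0$ of total variation $1$. Let $\mu,\nu$ be the positive and negative parts of $\chi\otimes(\delta_2-\delta_1)\otimes\delta_0$. They are distinct probability measures, and both have $a$-marginal $|\chi|$. Hence $\Delta_t=0$ for $t\le1/2$.

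Put $\xi=Z(e_1)$, and define
$$f=\int e^{a\xi-a^2/2}\chi(da),\qquad f_+=\int e^{a\xi-a^2/2}|\chi|(da),$$
$$\mathcal E_t^{(j)}=\exp\Big(j\int_0^te_2\,dZ-\frac{j^2}2\int_0^te_2^2\,ds\Big).$$
For $t>1/2$, Bayes' formula gives
$$(\sigma_t^\mu-\sigma_t^\nu)(1)=f\,\big(\mathcal E_t^{(2)}-\mathcal E_t^{(1)}\big),\qquad(\sigma_t^\mu-\sigma_t^\nu)(h)=f\,e_2(t)\big(2\mathcal E_t^{(2)}-\mathcal E_t^{(1)}\big).$$
It also gives $\sigma_t^\mu(1)\ge f_+\min_j\mathcal E_t^{(j)}$ and $|\pi_t^\nu(h)|\le4$. Substitute these relations into the identity
$$\Delta_t=\frac{(\sigma_t^\mu-\sigma_t^\nu)(h)-\pi_t^\nu(h)\,(\sigma_t^\mu-\sigma_t^\nu)(1)}{\sigma_t^\mu(1)} .$$
Under $\tilde{\mathsf P}$, the processes $\mathcal E^{(j)}$ are independent of $\xi$. We obtain
$$Q\le\Xi\,(f/f_+)^2,\qquad\varepsilon=c_1\|f\|_2,\tag{B.5}$$
where the finite random variable $\Xi$ and the constant $c_1>0$ do not depend on $\chi$.

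The formulas for the filters hold on one set of full measure for all such $\chi$. Given a path in that set, choose $\chi$ proportional to $\delta_0-e^{1/2-\xi}\delta_1$. Then $f=0$ on that path, and so $Q=0$. This proves Remark 1.

**Step 3: the choice of $\chi$.** Let $\eta=k^{-1+1/\beta}$, with $1/\infty=0$. Let $w_1,\dots,w_k$ be independent uniform signs, and put $S=\eta\sum_iw_i$. Define
$$\chi(\phi)=\frac1{d_k}\mathsf E\big[w_1\cdots w_k\,e^{S^2/2}\phi(S)\big],\qquad d_k=\mathsf Ee^{S^2/2}.$$
The product of the signs is determined by $S$, so $\chi$ has total variation $1$. If $\beta=\infty$, then $|S|\le1$, and $(\mathrm A_\infty)$ holds with $M=4$.

Let $V=k^{-1/2}\sum_iw_i$. Then $\mathsf Ee^{V^2/4}\le\sqrt2$, and $S^2=k^{-1+2/\beta}V^2\le V^2/4$ for large $k$. We keep only such $k$, so that $1\le d_k\le\sqrt2$.

If $\beta<\infty$, the bound $|S|\le k^{1/\beta}$ gives $|S|^\beta\le V^2$. Hence $\int e^{|a|^\beta/8}|\chi|(da)\le\sqrt2$. Since $|\Theta|\le|a|+2$, condition $(\mathrm A_\beta)$ holds with $K$ independent of $k$.

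**Step 4: the exponents.** For this choice of $\chi$,
$$f=\sinh(\eta\xi)^k/d_k,\qquad f_+=\cosh(\eta\xi)^k/d_k .$$
Use $|y|\le|\sinh y|\le|y|e^{y^2/6}$, together with $k\eta^2\le1$ and $\tilde{\mathsf E}\xi^{2k}=k^ke^{O(k)}$. By (B.5),
$$\varepsilon_k^2=(k\eta^2)^ke^{O(k)}=k^{-k(1-2/\beta)}e^{O(k)}.$$
Consequently $\varepsilon_k^{\alpha_\beta}=\eta^{2k}e^{O(k)}$. Since $|\tanh y|\le|y|$, (B.5) also gives
$$Q_k\le\Xi\,(\eta\xi)^{2k}\le\Xi\,(C|\xi|)^{2k}\,\varepsilon_k^{\alpha_\beta}.\tag{B.6}$$
Here $\log(1/\varepsilon_k)\asymp k\log k$. So $Q_k/\varepsilon_k^\alpha\to0$ $\tilde{\mathsf P}$-almost surely for every $\alpha<\alpha_\beta$. The densities $p_k$ are bounded in $L^2$, which proves the first assertion.

For $\beta=\infty$, we have $N_k\sim k/2$. On the event $\{C|\xi|<e^{-\lambda/2}\}$, (B.6) gives $Q_k\le\varepsilon_k^4e^{-\lambda N_k}$ for all large $k$. Also, $p_k\ge2^{-1/2}\min_j\mathcal E_1^{(j)}$, and this lower bound is independent of $\xi$. Fatou's lemma now gives (7). ∎

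### B.4 Proof of Proposition 2

**The bound.** For $v\in\mathcal H$, let $F^v$ denote $F$ evaluated at the shifted path $Z+\int_0^\cdot v_s\,ds$. By the Cameron–Martin formula,
$$\|F^v\|_2^2=\tilde{\mathsf E}\big[F^2e^{Z(v)-|v|^2/2}\big].$$
Put $\Sigma=\sup_{|v|\le M}\|F^v\|_2$.

On the sum of the chaoses of order at most $k$, the derivative $\partial_v$ has norm at most $|v|\sqrt k$. The shift $e^{\partial_v}$ therefore has norm at most $e^{|v|\sqrt k}$ on that space. By (A.1),
$$\Sigma\le e^{M\sqrt k}\varepsilon+2\sum_{j>k}e^{M\sqrt j}M^j/\sqrt{j!}.$$
Take $k=\lceil(2+\delta)N\rceil$ with $\delta>0$. The sum is then $\exp(-(1+\delta/2+o(1))\ell)$. Since $\delta$ is arbitrary,
$$\Sigma\le\varepsilon\exp\big((\sqrt2M+o(1))\sqrt N\big).\tag{B.7}$$

Jensen's inequality gives $q\ge e^{Z(\bar\theta)-M^2/2}$, where $\bar\theta=\mathsf E^\nu\Theta$. Relative entropy is at most the $\chi^2$-divergence, so
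$$\mathsf D\le\tilde{\mathsf E}[F^2/q]\le e^{M^2}\Sigma^2 .$$
In the other direction, (3) gives $\tilde{\mathsf E}[F^2(p+q)]\le2\Sigma^2$. By the Cauchy–Schwarz inequality,
$$\mathsf D\ge\tilde{\mathsf E}(\sqrt p-\sqrt q)^2\ge\frac12\,\tilde{\mathsf E}\frac{F^2}{p+q}\ge\frac{\varepsilon^4}{4\Sigma^2}.$$
Together with (B.7), these two estimates prove the bound.

**Optimality.** Let $X$ be constant on $\mathbb S=[-M,M]$, with $h(x)=x/\sqrt T$. Regard $F$ as a function of $\xi=Z_T/\sqrt T$. Fix $0<w<\min\{1,M/2\}$, and put $a=M-w$.

Every signed measure on $[-w,w]$ with mass $0$ and total variation at most $2$ is a difference of two priors on that interval. Translating both priors by $a$ leaves $\mathsf D$ unchanged. It changes the Gramian distance from $\|F\|_2$ to $\varepsilon=e^{a^2/2}\|F(\cdot+a)\|_2$.

Apply the bound just proved, with $w$ in place of $M$, to the untranslated pair. For the translated pair, this gives
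$$\Big|\log\frac{\mathsf D}{\varepsilon^2}-2\log\frac{\|F\|_2}{\|F(\cdot+a)\|_2}\Big|\le\big(2\sqrt2\,w+o(1)\big)\sqrt N,\tag{B.8}$$
where $N$ is that of the untranslated pair. In the examples below, $N\sim k/2$ for both pairs.

Let $\eta=w/k$, $\rho_k=(\frac12\delta_\eta-\frac12\delta_{-\eta})^{*k}$ and $G=F_{\rho_k}$. In terms of the monic Hermite polynomials,
$$G=\sum_jg_j\mathrm{He}_j,\qquad\sum_jg_ju^j=\sinh(\eta u)^k .$$
The coefficients are nonnegative, and only $g_k,g_{k+2},\dots$ are nonzero. Comparing the power series of $\sinh y$ and $ye^{y^2/6}$ gives $g_k=\eta^k$ and $g_{k+2j}\le\eta^k(6k)^{-j}/j!$. Put $c_k=\eta^k\sqrt{k!}$. For $k\ge2$,
$$c_k\le\|G\|_2\le c_k\sum_{j\ge0}\frac{(1+2j/k)^j}{6^jj!}\le Cc_k .$$

Next use $\mathrm{He}_j(\xi+a)=\sum_i\binom jia^i\mathrm{He}_{j-i}(\xi)$. All coefficients are nonnegative, so we may keep only the term with $j=k$ and $i=\lfloor a\sqrt k\rfloor$. Stirling's formula gives
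$$\|G(\cdot+a)\|_2^2\ge c_k^2\binom ki\frac{a^{2i}}{i!}=c_k^2\,e^{(2a+o(1))\sqrt k}.$$
Since $G$ is even or odd, $\|G(\cdot-a)\|_2=\|G(\cdot+a)\|_2$. By (B.7), these norms are at most $c_ke^{O(\sqrt k)}$. As $\log(1/c_k)\sim\frac k2\log k$, all the norms involved correspond to $N\sim k/2$.

Taking $F=G$ in (B.8) gives
$$\log(\mathsf D/\varepsilon^2)\le-\big(2\sqrt2(M-2w)-o(1)\big)\sqrt N .$$

For the opposite sign, take $F=e^{-aw}\big(G(\cdot-a)-m_k\big)$, where $m_k=\sinh(-a\eta)^k=o(c_k)$. This corresponds to the measure $e^{-aw}(e^{-a\theta}\rho_k-m_k\delta_0)$, which has mass $0$ and total variation at most $2$. Now $\|F(\cdot+a)\|_2\asymp c_k$, while $\|F\|_2\ge c_ke^{(a-o(1))\sqrt k}$. So (B.8) gives
$$\log(\mathsf D/\varepsilon^2)\ge\big(2\sqrt2(M-2w)-o(1)\big)\sqrt N .$$
Letting $w\downarrow0$ completes the proof. ∎
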